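# A Short Hardness Proof for Player-Specific Congestion Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chakrabarty, Mehta, Nagarajan and Vazirani proved that in congestion games with player-specific costs, neither the social optimum nor the minmax cost can be approximated to any finite factor in polynomial time, unless $\mathcal{P}=\mathcal{NP}$. We prove this in a few lines, for the same class of nondecreasing $\{1,\infty\}$ costs. The reduction is from Independent Set and involves no counting argument. We also shorten their proof that, in symmetric network games with linear costs, the social optimum is a 3-prefix-sum approximation to the fair allocation.

**Categories and Subject Descriptors**

F.2.2 [**Theory of Computation**]: Nonnumerical Algorithms and Problems

**Keywords**

Congestion games, Social optimum, Fairness, Hardness of approximation

## 1. INTRODUCTION

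In a congestion game [10], what a player pays for a resource depends on how many players use it. In Milchtaich's version [9], each player uses a single resource, called a *bin*, and has cost functions of his own. A planner who places the players in bins may want to keep either the total cost or the largest cost small.

The main theorem of Chakrabarty, Mehta, Nagarajan and Vazirani [3, Theorem 4.1 and its two corollaries] says that both goals are intractable, even approximately. Their reduction enforces its constraints by counting how many players fit in a bin, as do the later reductions in [4, Theorem 4.2] and [11].

We observe that no counting is needed. Take the vertices of a graph as bins, and ask each edge to sit at one of its endpoints. The sets of bins that can be kept free of edges are exactly the independent sets. So it is enough to add players who insist on being alone.

### Our Results

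- We give a short proof of the hardness theorem of [3] and both of its corollaries. The only outside fact we use is that Independent Set is $\mathcal{NP}$-hard. In our hard instances, every player ignores either the identity of his bin or its congestion (Section 2).
- As a supplement, we shorten the proof of the 3-prefix-sum bound for symmetric network games with linear costs [3, Theorem 3.2]. We keep its exchange step and replace its case analysis by a comparison of averages (Section 3).

### Related Work

Welfare maximization in congestion games was studied further by Blumrosen and Dobzinski [1] and by Meyers and Schulz [8]. The case of $\{1,\infty\}$ costs has also appeared under other names, and the closest proofs are found there.

Darmann et al. [4, Theorem 4.2] call it group activity selection with decreasing preferences. They prove hardness by restating a scheduling problem, which Lenstra, Shmoys and Tardos [7] had shown to be hard by a reduction from 3-Dimensional Matching. Rosner and Tamir [11, Theorem 9] call it matching with pair-dependent bounds, and adapt that reduction directly. These proofs also give hardness when nobody tolerates congestion above 2, which is not claimed in [3] or here. Darmann et al. state a second reduction, from Monotone 3-SAT [4, Theorem 4.3]. The cited version gives no proof with that statement, so our comparison does not cover it.

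The device of a player who takes up a whole bin comes from [7], and is used in [4, 11]. We also recall dummy clients that use up the servers outside a set cover from the work of Bortnikov et al. [2]. Our contribution is to combine blocking players with players who tolerate every congestion, so that correctness reduces to the definition of an independent set.

### Notations and Problem Statement

A game with $n$ players and $k$ bins is given by an $n\times k\times n$ matrix $A$. Player $i$ pays $A[i,j,l]$ if he is in bin $j$ and that bin holds $l$ players in all. The number $l$ is the *congestion*, and costs are nondecreasing in it. An *allocation* puts every player in one bin.

We write $OPT$ for the least total cost of an allocation, and call an allocation that attains it a *social optimum*. The *minmax cost* $OPT'$ is the least possible value of the largest cost. An allocation is *fair* if its list of costs, sorted from largest to smallest, is lexicographically least. The decision problems $\mathcal{OPT}$ and $\mathcal{OPT}'$ ask, given $A$ and an integer $t$, whether $OPT\le t$ and whether $OPT'\le t$.

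*Independent Set* asks, given a graph $G=(V,E)$ and an integer $1\le s\le |V|$, whether $G$ has $s$ pairwise nonadjacent vertices. It is Clique in the complement graph, and is $\mathcal{NP}$-hard [6].

## 2. GENERAL CASE: HARDNESS

**Theorem 2.1.** *$\mathcal{OPT}$ and $\mathcal{OPT}'$ are $\mathcal{NP}$-hard, even when all costs are in $\{1,\infty\}$.*

**Proof:** For such costs, $OPT\le n$ and $OPT'\le 1$ both say that in some allocation everyone pays 1. We reduce Independent Set to this question.

Given $G$ and $s$, let the bins be the vertices of $G$, and take the following players.

- There are $s$ *loners*. A loner pays 1 if he is alone in his bin, and $\infty$ otherwise.
- There is one player for each edge. He pays 1 if his bin is an endpoint of that edge, and $\infty$ otherwise.

These costs are nondecreasing in the congestion. Since $n=s+|E|$ and $k=|V|$, the matrix can be written down in polynomial time.

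If $S$ is an independent set of size $s$, put one loner at each vertex of $S$, and put each edge player at an endpoint outside $S$. Everyone pays 1.

Conversely, suppose everyone pays 1. The loners occupy $s$ distinct vertices. Every edge has an endpoint that is not among them, namely the one holding its player. So these $s$ vertices are independent. ■

**Corollary 1.** *Unless $\mathcal{P}=\mathcal{NP}$, no polynomial time algorithm approximates $OPT$ or $OPT'$ to any finite factor, or finds a fair allocation, even when all costs are in $\{1,\infty\}$.*

**Proof:** In the game above, $(OPT,OPT')$ is $(n,1)$ if $G$ has an independent set of size $s$, and $(\infty,\infty)$ if it does not. An approximation to either value is finite exactly in the first case. The largest cost in a fair allocation is $OPT'$, so a fair allocation also tells the two cases apart. ■

This completes the proof of Theorem 4.1 of [3] and its corollaries. It does not depend on the remarks that follow.

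### Remark: The Steps That Have Been Removed

The reduction of [3] starts from a formula with $m$ clauses. It builds a gadget of two bins and $2m$ dummy players for each variable, and limits the clause players to congestion $m$. A pigeonhole argument then shows that clause players cannot use both bins of a gadget.

The reduction of [7], on which [4, Theorem 4.2] and [11, Theorem 9] rest, has a bin for each triple of a 3-Dimensional Matching instance. It groups the triples by first coordinate, and confines $g-1$ blocking players to each group of $g$ triples. The elements of the other two coordinates become players limited to congestion 2. One count shows that each group has exactly one unblocked bin. A second count shows that these bins are exactly filled, and hence that their triples form a matching.

The proof above has no gadgets or groups, and all its blocking players are identical. It does not limit the congestion of the other players, and it uses no pigeonhole or filling argument. The only thing it asks about a bin is whether a loner in it has company.

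### Remark: Finite Costs

Let $\rho=\rho(n,k)\ge 1$ be an integer computable in time polynomial in $n+k$, for example $2^{n+k}$. Replace $\infty$ by $n\rho+1$, written in binary. If the independent set exists, a $\rho$-approximation to either objective has value at most $n\rho$. Otherwise, some player pays $n\rho+1$ in every allocation. So approximation to the factor $\rho$ is $\mathcal{NP}$-hard with positive integer costs too.

### Remark: Three Bins per Player

In the instances of [3], each player has finite cost in at most three bins, although the theorem there does not say so. The same two kinds of player give this as well.

Given a 3-SAT formula, let the bins be the literals. Each variable $x$ is a player who pays 1 if he is alone in bin $x$ or bin $\bar x$. Each clause is a player who pays 1 in the bin of any of its literals. All other costs are $\infty$. Read the bin chosen by a variable as its *false* literal, as is customary in scheduling reductions (see, e.g., [5]). Everyone pays 1 exactly when the variables choose a truth assignment and each clause sits at one of its true literals. Such an allocation exists if and only if the formula is satisfiable.

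## 3. SYMMETRIC NETWORK CONGESTION GAMES

Here each of $n$ identical players is allocated a path from a common source to a common sink. Costs are *linear*: an arc $e$ used by $l_e$ players costs each of them $a_el_e$, where $a_e\ge0$. A player pays the sum over his path, so the total cost is $\sum_e a_el_e^2$.

**Theorem 3.1.** *In a symmetric network game with linear costs, let $O_1\ge\dots\ge O_n$ be the players' costs in a social optimum. Let $F_1\ge\dots\ge F_n$ be their costs in any allocation, for instance a fair one. Then $\sum_{j\le i}O_j\le 3\sum_{j\le i}F_j$ for all $1\le i\le n$.*

**Proof:** We start with the exchange used in [3]. Let $l_e$ be the congestions in the social optimum, and let $P$ be the path of a player who pays $O_n$. Removing a player who pays $O_1$ lowers the total cost by at least $O_1$. Since $l_e\ge1$ on $P$, putting him back on $P$ raises the total by at most

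$$\sum_{e\in P}a_e(2l_e+1)\le 3\sum_{e\in P}a_el_e=3O_n .$$

Optimality gives $O_1\le 3O_n$. Hence

$$\frac1i\sum_{j\le i}O_j\;\le\; O_1\;\le\;3O_n\;\le\;\frac3n\sum_{j\le n}O_j\;\le\;\frac3n\sum_{j\le n}F_j\;\le\;\frac3i\sum_{j\le i}F_j .$$

The fourth inequality uses optimality again, and the last holds because the $F_j$ are nonincreasing. ■

## 4. CONCLUSIONS

The hardness of fair and socially optimal allocation already arises from two kinds of player: those who care only about being alone, and those who care only about where they are. A game with just one of these kinds is trivial to solve, while the two together express Independent Set.

The edge players do need to tell the bins apart. Our reduction therefore does not address the question, raised in [3], of the complexity of the social optimum when all bins are alike.

## 5. REFERENCES

[1] L. Blumrosen and S. Dobzinski. Welfare maximization in congestion games. In *Proc. of EC 2006*, 2006.

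[2] E. Bortnikov, S. Khuller, J. Li, Y. Mansour, and J. Naor. The load-distance balancing problem. *Networks*, 59(1):22–29, 2012.

[3] D. Chakrabarty, A. Mehta, V. Nagarajan, and V. Vazirani. Fairness and optimality in congestion games. In *Proc. of EC 2005*, 2005.

[4] A. Darmann, E. Elkind, S. Kurz, J. Lang, J. Schauer, and G. Woeginger. Group activity selection problem. arXiv:1401.8151, 2014.

[5] T. Ebenlendr, M. Krčál, and J. Sgall. Graph balancing: a special case of scheduling unrelated parallel machines. In *Proc. of SODA 2008*, 2008.

[6] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

[7] J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46:259–271, 1990.

[8] C. A. Meyers and A. S. Schulz. The complexity of welfare maximization in congestion games. *Networks*, 59(2):252–260, 2012.

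[9] I. Milchtaich. Congestion games with player-specific payoff functions. *Games and Economic Behavior*, 13:111–124, 1996.

[10] R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory*, 2:65–67, 1973.

[11] S. Rosner and T. Tamir. Bipartite matching with pair-dependent bounds. arXiv:2508.20002, 2025.
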